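# Computing the Age of Information under First Source First Serve Queueing with Heterogeneous Service Rates Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a status update system in which $N$ Poisson sources share a non-preemptive exponential server that keeps the freshest waiting packet of each source. The known exact models of its Age of Information (AoI) grow at least exponentially with $N$. We show that this difficulty is inherent when the service rates depend on the source. For the First Source First Serve (FSFS) policy, with rates given in binary, comparing the stationary average AoI with a threshold is PSPACE-complete. Approximating it, or the age violation probability, within $N^{-5}$ is PSPACE-hard. These instances use rates spread over an exponentially wide range. For both FSFS and Earliest Served First Serve (ESFS), we also prove unconditionally that the transform of the AoI has degree at least $2^{N-1}$ as a rational function of the rates. Exact linear models are therefore exponentially large even if they need hold only on a small open set of rates. In contrast, under FSFS with a common service rate, the AoI can be sampled exactly in $O(N^2)$ expected operations.

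## 1 Introduction

Monitoring and control applications depend on recent data from many devices. The usual measure of freshness is the Age of Information (AoI), the time since the generation of the newest packet delivered to the monitor [1], [2]. Much of the queueing theory of AoI aims to compute its stationary mean and distribution from the arrival and service rates.

This paper concerns Single Buffer Per-Source Queueing (SBPSQ). Source $n$, $1\le n\le N$, generates packets according to a Poisson process of rate $\lambda_n$, and its service times are exponential with rate $\mu_n$. Each source has one waiting place, in which a new packet replaces an older one. The server never preempts and never idles while a packet waits. Gamgam and Akar [3] analyzed two policies for this system:

- Under First Source First Serve (FSFS), sources are served in the order in which their buffers became occupied. Replacements do not change this order.
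- Under Earliest Served First Serve (ESFS), the server takes the waiting source that was selected least recently.

Their Markov fluid queue (MFQ) models give the exact AoI distribution for every $N$. However, the matrices already have orders 1957 and 5904 at $N=5$, the largest case they report as feasible on a personal computer. We ask whether a better analysis could scale to many sources. Our contributions are as follows:

- **Hardness (Theorem 1).** Under FSFS, with source-dependent rates given in binary, deciding whether the average AoI is at most a given number is PSPACE-complete. Approximation within $N^{-5}$ is already PSPACE-hard. Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no formula, numerical method or simulation reaches this accuracy in polynomial time on all instances. The proof shows that a suitable list of widely separated rates makes the queue arrange itself into a machine that evaluates a quantified Boolean formula.
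- **Size of exact models (Theorem 2).** Under both FSFS and ESFS, every rational expression for the AoI transform that is valid on an open set of rates has degree at least $2^{N-1}$. This needs neither a complexity assumption nor extreme rates.
- **A tractable case (Theorem 3).** Under FSFS with a common service rate and arbitrary arrival rates, the AoI can be sampled exactly in $O(N^2)$ expected operations. The hardness of approximation thus comes from the heterogeneous service rates.

Section 2 reviews related work. Section 3 introduces the automata used in the reduction. Section 4 proves the three theorems, and Section 5 concludes.

## 2 Related Work

Several multi-source systems have descriptions that remain small as $N$ grows. Yates and Kaul [4] used stochastic hybrid systems (SHS) to analyze last-come first-served queues shared by all sources. Inoue and Takine [5] obtained the AoI transform of the multi-source first-come first-served M/GI/1 queue. Akar and Ulukus [6] recently gave a model of the multi-source Erlang loss system whose size does not depend on $N$.

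Well-known intractability results in queueing theory concern richer inputs. Papadimitriou and Tsitsiklis [7] proved that optimal control of multiclass networks is EXP-complete. Gamarnik [8] proved undecidability results for the stationary distributions of constrained random walks. Our problem has one server, a fixed policy, no routing and no prescribed initial state. Its only input is the list of rates.

We use some standard ideas. Quantified Boolean formulas are PSPACE-complete [9]. Counters, latches and cascade compositions of automata are classical; see [10] for cascades. Selecting a stationary configuration through rare transitions follows the spirit of [11]. The product form in Section 4.3 is that of the classical finite-source queue [12], with an additional idle state.

The closest studies are those on SBPSQ. Its benefits were demonstrated by Pappas et al. [13]. Moltafet et al. [14] derived the average AoI of FSFS for two sources, and Akar and Karasan [15] studied two-source scheduling. The models of [3] cover general $N$. We know of no earlier lower bound on the cost of evaluating these systems.

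## 3 Cyclic Cascades

A *cascade* has components $1,\dots,K$. Component $i$ has $q_i\ge2$ states $0,\dots,q_i-1$, arranged in a cycle. There is a set of *rules* $(j,\beta)\to(i,\alpha)$ with $j<i$. Such a rule makes state $\alpha$ of component $i$ *unstable* whenever component $j$ is in state $\beta$. The rule is *active* if, in addition, component $i$ is in state $\alpha$.

Time proceeds in rounds. In a *run with delay $\tau$*, each component is in every round either in a state or in transit to the next state of its cycle, and the following conditions hold:

- **(C1)** A transit lasts at most $\tau$ rounds.
- **(C2)** A component $i\ge2$ leaves its state only when a rule pointing to it is active.
- **(C3)** No rule is active for $\tau$ consecutive rounds.

Component 1 is the *clock*, and its departures from states are called *ticks*. Component $K$ is the *probe*. The initial condition is arbitrary. Put $T_0=8K\tau$.

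**Proposition 1.** *From a quantified Boolean formula $\Phi$, one can compute in polynomial time a cascade and an integer $J$, written in binary, with the following property. Consider a run with no tick in its first $T_0$ rounds and with ticks more than $T_0$ rounds apart. From $T_0$ rounds after the $J$th or any later tick, until the next tick, components $1,\dots,K-1$ remain in fixed states. During this time the probe remains in a fixed state if $\Phi$ is false, and leaves a state at least once every $2\tau$ rounds if $\Phi$ is true.*

*Proof.* We may assume that $\Phi=\forall x_k\exists x_{k-1}\cdots\forall x_2\exists x_1F$, with $F$ in conjunctive normal form. Set $F_0=F$ and $F_h=\neg\exists x_hF_{h-1}$. Then $F_k=\Phi$.

The components are, in order, the clock, $k$ dividers, some registers, and the probe. All but the clock have at most four states. Hence, once its predecessors are at rest, a component that has a stable state reaches the first one on its way within $7\tau$ rounds and stays there. Dividers and registers will always have a stable state, so they settle before each tick.

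*Dividers.* Let $x_0=1$ in clock state 0 and $x_0=0$ in the other clock states. Divider $h$ has four states. It represents $x_h=0$ in states $0,1$ and $x_h=1$ in states $2,3$. Its even states are unstable when $x_{h-1}=1$, and its odd states are unstable when $x_{h-1}=0$.

After the initial settling, induction on $h$ shows that each divider moves at most once per tick, and that $x_h$ flips exactly when $x_{h-1}$ changes from 1 to 0. Thus the binary number $x_k\cdots x_1$ increases by one modulo $2^k$ whenever the clock passes from state 0 to state 1.

*Registers.* A register $y$ has the cycle of states $0,a,b,1$. It has two inputs, Set and Clear. Each is a disjunction of literals in $x_1,\dots,x_k$ and in earlier registers. State $a$ is unstable when Set holds, and state $b$ is unstable when Clear holds.

The clock states from 2 onward are assigned to the registers in order, six to each. In the six states assigned to $y$, the clock makes all states of $y$ unstable except, respectively,
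$$\{a,1\},\quad\{a,0\},\quad\{0,1\},\quad\{b,1\},\quad\{b,0\},\quad\{0,1\}.$$
In all its other states, the clock makes $a$ and $b$ unstable. Only clock rules point to the states 0 and 1. A register therefore keeps its Boolean value outside its own six clock states, and its inputs are constant during them.

After the first of these clock states, $y$ is in $a$ if it started in 0 and Set is false, and is in 1 otherwise. The second sends 1 to 0, and the third sends $a$ to 1. Together they perform $y\leftarrow\neg y\wedge\neg\mathrm{Set}$. The last three likewise perform $y\leftarrow\neg y\wedge\neg\mathrm{Clear}$. Each clock cycle therefore executes, for the registers in order,
$$y\leftarrow(y\vee\mathrm{Set})\wedge\neg\mathrm{Clear}.$$
With $\mathrm{Set}=x_1\vee\neg x_1$, a register computes any conjunction of literals. Using such auxiliary registers, we construct:

- a register $v_0$ holding $F(x_1,\dots,x_k)$;
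- for $1\le h\le k$, a register $v_h$ that is set by $\neg x_1\wedge\dots\wedge\neg x_h$ and cleared by $v_{h-1}\wedge x_1\wedge\dots\wedge x_{h-1}$;
- three output registers, each set by $v_k\wedge x_1\wedge\dots\wedge x_k$ and cleared by $\neg v_k\wedge x_1\wedge\dots\wedge x_k$.

Start from a complete cycle with counter value zero. We claim that $v_h=F_h(x_{h+1},\dots,x_k)$ after every subsequent cycle with $x_1=\dots=x_h=1$. Indeed, $v_h$ is set at the start of the corresponding block of $2^h$ cycles. By induction on $h$, it is cleared in that block exactly when one of the two values of $x_h$ makes $F_{h-1}$ true.

Consequently, from tick $J=q_1(2^{k+1}+2)$ onward, each output holds the truth value of $\Phi$ outside its own six clock states. At least two outputs hold this value at any time.

*Probe.* The probe has one state for each of the three pairs of outputs. That state is unstable when either member of the pair is in state 1. If $\Phi$ is false, some pair has both members in state 0, so the probe settles. If $\Phi$ is true, all three states are unstable, and (C1) and (C3) give the claim. ∎

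## 4 Complexity of the Analytical Models

As in [3], a buffer becomes empty when its packet enters service. We call a source *absent* when its buffer is empty, even if it is in service. The source *joins* when an arrival finds its buffer empty. Let $Y(t)$ be the finite Markov chain that records the source in service and the list of waiting sources. Under ESFS it also records the order of the latest selections.

Let $\Delta_n$ be the stationary AoI of source $n$. The metrics of interest are
$$E[\Delta]=\frac1N\sum_nE[\Delta_n],\qquad \Theta(\gamma)=\frac1N\sum_n\Pr\{\Delta_n>\gamma\}.$$
In the stationary system, let $D_n$ be the time of the first delivery of a source-$n$ packet generated after time 0. The events $\{\Delta_n(x)>x\}$ and $\{D_n>x\}$ coincide almost surely, so
$$\Delta_n\overset{d}{=}D_n.\tag{1}$$
Under FSFS, $D_n$ consists of one exponential interarrival time followed by at most $N+1$ service times.

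### 4.1 First Source First Serve (FSFS) Policy

**Theorem 1.** *Consider FSFS with positive integer rates $\lambda_n,\mu_n$ given in binary.*

*(a) Deciding whether $E[\Delta]\le\theta$ for a given rational $\theta$ is PSPACE-complete.*

*(b) Approximating $E[\Delta]$ or $\Theta(1)$ within additive error $N^{-5}$ is PSPACE-hard, even on instances with $E[\Delta]\le3$.*

By (1), $E[\Delta_n]$ is a mean absorption time. It is obtained from two linear systems of order $2^{O(N\log N)}$ whose entries are computable in polynomial time. Integer determinants are computable in space polylogarithmic in the input size [16], [17]. This proves membership in PSPACE.

For hardness, fix $\Phi$ and its cascade. We first describe an idealized queue and then make it run the cascade. Next we choose rates under which the stationary queue follows the idealized one. Finally we read the probe from the AoI. By padding $\Phi$, we may assume that $N$ exceeds any fixed constant. Constants in $O(\cdot)$ are absolute.

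#### 4.1.1 The Ideal Queue

The sources are divided into *walls* $0,1,\dots,P$ and *particles* of ranks $1,\dots,V$, so that $N=P+1+V$. Wall 0 is the *leader*. Every source has a *level* in $\{-1,0,\dots,K\}$, and the leader has level $-1$. In increasing order of rank, the particles are:

- one *pacemaker*, of level $-1$;
- $L$ *helpers*, of level 0;
- one particle of each level $i=1,\dots,K$, which we identify with component $i$.

A wall of level $\ell$ *stops* all particles of level at least $\ell$. A particle stops all particles of larger rank. One wall of level 2 is *soft*: whenever the clock is absent during its service, it also stops the clock, independently with probability $\eta$.

In the *ideal queue*, a wall rejoins as soon as it enters service. During any service, the absent particles stopped by the source in service then join, in decreasing order of rank. After this, the service ends.

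A *round* runs from one join of the leader to the next. At its start, the leader is in service and the waiting list is
$$C_0,\ 1,\ C_1,\ 2,\ \dots,\ P,\ C_P,\ 0,\tag{2}$$
where the *cell* $C_x$ is a string of particles. In the next round, cell $x$ consists of the particles stopped by wall $x$, followed by those stopped by members of $C_x$.

A wall that can stop a particle always stops every particle of larger rank. By induction on rank, after $V$ rounds each particle occupies only cells of walls that can stop it. From then on, a particle that passes a wall also passes that wall's cell. We obtain two facts.

- **(F1)** A particle in a cell is either *held* there for another round or moves to the cell of the next wall that stops it. A move takes one round, except that a move to cell 0 takes two. At the start of the intervening round the particle is absent, and it is not served in that round.
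- **(F2)** A particle is held only if its cell contains a particle of smaller rank. It is held if it has just entered the cell together with such a particle.

Let $g_i(x)$ count the walls among $1,\dots,x$ of level at most $i$, and put $p_i=g_i(P)+2\le N$. A particle of level $i$ that occupies cell $x$ in round $t$ has *phase*
$$\phi=t-g_i(x)\pmod{p_i}.$$
It keeps its phase while absent. By (F1), the phase increases by one when the particle is held, or when it is the clock and the soft wall stops it. Otherwise the phase is unchanged.

#### 4.1.2 Arrangement of the Walls

Let $q=\max_iq_i$, and let $\sigma_1,\dots,\sigma_K$ be the first $K$ primes not less than $q$. Put
$$B=q\sigma_K,\qquad D=4B(K+1),\qquad m=10D.$$
We encode state $\alpha$ of component $i$ by the phase $r_{i\alpha}=4Bi+\alpha\sigma_i$ modulo $m$. All other phases mean that the component is in transit. The set $R_i=\{r_{i\alpha}:0\le\alpha<q_i\}$ satisfies
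$$R_i\cup(R_i+1)\subset I_i:=[4Bi,\,4Bi+B)\subset[0,D).$$

The walls are laid down in *zones*. A zone has a depth $d$ and offsets $c_{-1},\dots,c_K\in\mathbb Z_m$. It consists of blocks of walls of levels $K,K-1,\dots,d+1$, in this order, followed by one *end wall* of level $d$. The length of the level-$\ell$ block is chosen in $\{1,\dots,m\}$ so that the total number of level-$\ell$ walls laid so far is congruent to $c_\ell-c_{\ell-1}$ modulo $m$.

Table 1 lists the zones. Offsets that are not specified are zero, and arithmetic is modulo $m$.

**Table 1.** The four kinds of zones.

| Zone | Depth | Specification |
|---|---|---|
| Tick | $1$ | The last wall of the level-2 block is the soft wall. |
| Test, for a rule $(j,\beta)\to(i,\alpha)$ | $1$ | $c_i=r_{j\beta}-r_{i\alpha}$. |
| Push $(i,e)$, for $e\notin R_i$ | $0$ | $c_i\in\{D,4D\}$ is chosen so that $e+c_i,\ e+1+c_i\notin[0,D)$. Then $c_0=c_i+e+2$. |
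| Pace $e$, for $e\ne0$ | $-1$ | $c_{-1}-1,\ c_0-2\notin[0,D)$ and $(c_{-1}-1)-(c_0-2)=e$. For $e=1$, all offsets are zero. |

These choices are possible because $m=10D$. A *sweep* of component $i$ is the sequence of all push zones $(i,e)$, in cyclic order of $e$ starting at $r_{i0}+1$. We lay down:

1. the tick zone, followed by a sweep of component 1;
2. for each rule pointing to a component $i$, its test zone followed by a sweep of $i$;
3. the $m-1$ pace zones, with $e=1$ last. The final end wall is the leader.

The zones laid for component $i$ in the first two items form its *territory*.

There are $m-1$ walls of level $-1$, so $p_{-1}=m$. Since the last zone has zero offsets, $m$ divides every $p_i$. We take $L=p_0/m$ helpers. We then lengthen the blocks of levels $1,\dots,K$ in the last zone by multiples of $m$, so that $p_1/m,\dots,p_K/m$ are distinct primes. For example, $p_i/m$ can be the $(iZ)$th prime, where $Z$ is the value of $P+2$ before lengthening. The construction has polynomial size.

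Define the *position* of a level-$i$ particle in a zone as $\phi+c_i$ modulo $m$. Suppose that wall $x$ of the zone can stop particles of levels $j<i$. The zone's blocks of levels above $j$ are then complete at $x$; this also holds for the soft wall with $j=1$. Hence $g_i(x)-g_j(x)\equiv c_i-c_j\pmod m$, and we obtain a third fact.

- **(F3)** Particles that share a cell have equal positions.

**Lemma 1.** *Start the ideal queue from any state of the form (2). After $N^4$ rounds, the pacemaker and helpers are never held, and the other particles perform a run of the cascade with $\tau=N^2$. The ticks are the stops of the clock at the soft wall.*

*Proof.* The pacemaker is never held. Number the rounds so that its phase is $-1$.

Consider a helper whose predecessors have settled. If its phase is $-2+e$ modulo $m$ with $e\ne0$, it is held within one lap, since otherwise it enters the end cell of pace zone $e$ together with the pacemaker. It is also held if its phase modulo $p_0$ equals that of an earlier helper. At any other phase it never shares a cell with a particle of smaller rank. It therefore settles within $2N^2$ rounds.

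The $L$ helpers thus come to occupy all $L$ phases modulo $p_0$ that are congruent to $-2$ modulo $m$. Consequently, whenever component $i$ enters the end cell of push zone $(i,e)$ with phase $e$, a helper enters with it and it is held.

We next prove by induction on $i$ that component $i$ eventually has these properties:

- its phase is in $R_i$ outside its territory and on entering each of its test or tick zones;
- its phase increases at most once in each such zone;
- in its sweeps, its position is outside $[0,D)$.

Assume this for the components below $i$, and suppose that component $i$ has a phase in $R_i$. We use (F3) to determine when it can meet a particle of smaller rank.

*Outside its territory*, its position is in $I_i$. Any particle of smaller rank that stops there has a position outside $[0,D)$, or within distance $B$ of some $I_j$ with $j<i$. There is no meeting.

*In push zone $(i,e)$*, its position is outside $[0,D)$ and differs from the helpers' position $e+c_i$. There is again no meeting. In the tick zone, no particle of smaller rank than the clock stops at all.

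*In the test zone of $(j,\beta)\to(i,\alpha)$*, its position is within distance $B$ of $I_j$, so it can meet only component $j$. A meeting in states $\alpha'$ and $\beta'$ requires $(\alpha'-\alpha)\sigma_i=(\beta'-\beta)\sigma_j$. This forces $\alpha'=\alpha$ and $\beta'=\beta$. After one hold its position is $r_{j\beta}+1\notin R_j$, so there is no second hold.

Every zone therefore has a phase modulo $m$ at which component $i$ cannot be held. Since phases increase in unit steps, it is held fewer than $m$ times per zone, whatever its initial phase. Within $4N^2$ rounds it traverses a complete sweep of its own.

If it enters a sweep with a phase in $R_i$, that phase is preserved. Otherwise it leaves with the next phase in $R_i$. Indeed, it cannot pass that phase, and it cannot leave any intermediate zone $(i,e)$ with phase $e$.

In particular, suppose that it enters with phase $r_{i\alpha}+1$. It keeps this phase until the zone with $e=r_{i\alpha}+1$. It is then held exactly once, by a helper, in each zone until it reaches the next state. Its position always lies in $\big(R_i\cup(R_i+1)\cup\{e,e+1\}\big)+c_i$, which is disjoint from $[0,D)$. This completes the induction. The total settling time is at most $N+4N^3\le N^4$.

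The argument also proves (C2) and identifies the ticks. A transit takes at most $p_i+m\le2N$ rounds, which gives (C1).

For (C3), suppose that a rule $(j,\beta)\to(i,\alpha)$ stays active. Both phases are then constant. The two particles visit the end cell of its test zone in arithmetic progressions of rounds with differences $p_i$ and $p_j$. These progressions agree modulo $m=\gcd(p_i,p_j)$. By the Chinese remainder theorem, the particles enter that cell together once every $p_ip_j/m\le N^2/m$ rounds. Component $i$ is then held and leaves its state. ∎

Set
$$\varepsilon=2^{-N},\qquad H=1/\varepsilon,\qquad T=(N^4+2NJ/\eta)/\varepsilon.$$
After the initial $N^4$ rounds, the clock reaches the soft wall at least once every $2N$ rounds. By Markov's inequality, it is stopped there $J$ times by round $T$ with probability at least $1-\varepsilon$.

The probability of such a stop in $[0,N^4+T_0]$ or in $[T-T_0,T+H]$ is $O((N^4+T_0+H)\eta)$. The probability of two stops before $T$ within $T_0$ rounds of each other is at most $TT_0\eta^2$. We choose $1/\eta$ to be a power of two, with polynomially many bits, that makes both probabilities at most $\varepsilon$.

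In $H$ tick-free rounds during which a level-$i$ particle is held $h$ times, it is absent at $(H-h)/p_i+O(1)$ round starts. Proposition 1 and Lemma 1 now show that, from any state (2), its expected fraction of absences in rounds $T,\dots,T+H-1$ is
$$\begin{cases}
\text{at most }\ \dfrac1{p_K}-\dfrac1{2N^3}+O(\varepsilon),&\text{for the probe, if }\Phi\text{ is true},\\[2mm]
\dfrac1{p_i}+O(\varepsilon),&\text{in every other case}.
\end{cases}\tag{3}$$

#### 4.1.3 Choice of the Rates

The rates must produce the ideal dynamics. They must also produce the order of the walls, which is not part of the input. Table 2 gives them in terms of three parameters $M,G,U$.

**Table 2.** Arrival and service rates.

| Source | Arrival rate | Service rate |
|---|---|---|
| Particle of rank $a$ | $M^{2a}$ | $M^{2a+1}$ |
| Ordinary wall $x\ge1$, where $a$ is the least rank it stops | $UG^{-x}$ | $M^{2a-1}$ |
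| Soft wall $x$, where $a$ is the rank of the clock | $UG^{-x}$ | $(1/\eta-1)M^{2a}$ |
| Leader | $\lambda_0=M^{2V+2}$ | $\mu_0=U^{-2}$ |

Write $\delta=\lambda_0^{-N}$ and $\kappa=2P\lambda_0^2G^{2P}$. We take $M,G,U$, in this order, to be the least powers of two satisfying
$$M\ge\frac{N^2(T+H)}{\varepsilon},\qquad G^2\ge\frac{16P^3\lambda_0}{\delta\varepsilon},\qquad U\ge\frac{8\kappa}{\delta\varepsilon}.$$
All these numbers have polynomially many bits.

In each state visited by the ideal queue, the prescribed transition has at least $M$ times the rate of every competing transition. The only exception is the race between the clock's arrival and the end of the soft wall's service. These two transitions dominate all others by a factor of at least $M$, and the arrival wins their race with probability $\eta$.

An ideal round has at most $2N$ transitions. Hence, from any state (2), the actual and ideal queues can be coupled to make the same transitions for $T+H$ rounds with probability $1-O(\varepsilon)$.

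Let $\nu$ be the stationary law of the actual chain observed just after the joins of the leader.

**Lemma 2.** *The states of the form (2) have total $\nu$-probability at least $1-2\varepsilon$.*

*Proof.* Call an observed state *proper* if the leader is in service and last in the list, and all other walls are in the list.

Consider the start of the leader's service that precedes the next observation. That observation is proper if the leader joins before this service ends and after all other absent walls have joined. From any state, failure has probability at most
$$\mu_0/\lambda_0+\sum_{x\ge1}\lambda_0/\lambda_x\le1/2.$$
From a proper state, each wall $x\ge1$ is served exactly once before the leader. It fails to rejoin during its own service with probability at most $\mu_x/\lambda_x$. The failure probability is then at most
$$\mu_0/\lambda_0+\sum_{x\ge1}\mu_x\lambda_0/\lambda_x^2\le\kappa U^{-2}.$$
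By stationarity, $\nu(\text{improper})\le2\kappa U^{-2}\le\varepsilon$.

Fix $1\le k<P$. In a proper state, let $X_k$ count the pairs in which a wall numbered above $k$ precedes a wall in $\{1,\dots,k\}$. Put $X_k=0$ in improper states, and let $\nu_k=\nu(X_k>0)$. We compare the probabilities with which these inversions are created and removed in one round.

If $x$ precedes $y$, then $y$ rejoins first only if $x$ fails to rejoin during its own service and then loses the arrival race to $y$. For $x\le k<y$, this has probability at most
$$\frac{\mu_x}{\lambda_x}\cdot\frac{\lambda_y}{\lambda_x}\le\frac{\lambda_0G^{k-1}}U.$$
If instead $x>k\ge y$ and $x$ is immediately before $y$ in the list, the probability is exactly
$$\frac{\mu_x}{\mu_x+\lambda_x}\cdot\frac{\lambda_y}{\lambda_x+\lambda_y}\ge\frac{G^{k+1}}{4U}.$$

Particles may separate the walls, but they do not always do so. From a proper state, at most $N$ services, each of rate at least 1, take place between the two services of the leader. The total particle arrival rate is at most $\lambda_0-1$. With probability at least $\delta$, no particle arrives during these services.

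We exclude the events that a wall fails to rejoin during its own service and that the next state is improper. Their total probability is at most $2\kappa/U\le\delta/2$. Thus, with probability at least $\delta/2$, the next state is proper and has walls $1,\dots,P$ contiguous and in their previous order. If $X_k>0$ in such a state, some adjacent pair is an inversion counted by $X_k$.

The expected change of $X_k$ is zero under $\nu$. Accounting for rounds with an improper endpoint, we obtain
$$\frac{\delta\nu_k}2\cdot\frac{G^{k+1}}{4U}\le\frac{P^2\lambda_0G^{k-1}}U+\frac{8P^2\kappa}{U^2}.$$
Hence $\nu_k\le16P^2\lambda_0/(\delta G^2)\le\varepsilon/P$. A proper state with $X_k=0$ for all $k$ has the form (2). ∎

For each source other than the leader, let $f_n=\nu(n\text{ is absent})$. Put $f_0=1$. By Lemma 2, $f_n=O(\varepsilon)$ for the other walls. By stationarity, Lemma 2 and the coupling, $f_n$ is given by (3) for the particles. Define
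$$\bar f=\frac1N\sum_nf_n,\qquad f^*=\frac1N\Big(1+\frac1{p_{-1}}+\frac L{p_0}+\sum_{i=1}^K\frac1{p_i}\Big).$$
We have proved that
$$\bar f=f^*+O(\varepsilon)\ \text{ if }\Phi\text{ is false},\qquad \bar f\le f^*-\frac1{2N^4}+O(\varepsilon)\ \text{ if }\Phi\text{ is true}.\tag{4}$$

#### 4.1.4 The AoI Distribution

Multiply all rates by $U^2$. This leaves $\nu$ unchanged and makes every rate an integer. Now $\mu_0=1$, and all other rates are at least $U^2$.

**Lemma 3.** *For every source $n$, uniformly in $\gamma\ge0$,*
$$\Pr\{\Delta_n>\gamma\}=(1+\gamma f_n)e^{-\gamma}+O(N\sqrt\varepsilon),\qquad E[\Delta_n]=1+f_n+O(N^3\sqrt\varepsilon).$$

*Proof.* Consider three consecutive rounds, starting from $\nu$. By the Palm inversion formula [18], $\Pr\{\Delta_n>\gamma\}$ is the expected time in the third round during which the age exceeds $\gamma$, divided by the expected length of that round.

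With probability $1-O(\varepsilon)$, the initial state has the form (2) and all three rounds are ideal. This event depends only on the sequence of states. Given that sequence, the holding times are independent exponentials.

Each ideal round $r$ contains exactly one *long period*, in which the leader is in service and no source is absent. Its length $S_r$ has rate 1. The other holding times, at most $6N$ in all, have rates at least $U^2$. Outside a further event of probability $O(\varepsilon)$, they sum to at most $\varepsilon$, and every source generates a packet in the last $\varepsilon$ time units of each long period.

Let $n$ be a source other than the leader, and let $\chi$ indicate that it is absent at the start of round 2. If $\chi=0$, it is served just after the second long period. If $\chi=1$, it is served just after the first long period and is not served in round 2. In either case the delivered packet has age $O(\varepsilon)$. At time $u$ into the third long period, the AoI is therefore
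$$u+\chi S_2+O(\varepsilon).$$
The same expression holds for the leader with $\chi=1$, because its latest delivered packet spent the second long period in service.

The variable $\chi$ is determined by the sequence of states. For either of its values,
$$E\int_0^{S_3}\mathbf 1\{u+\chi S_2>\gamma\}\,du=\Pr\{S_3+\chi S_2>\gamma\}=(1+\chi\gamma)e^{-\gamma},$$
and this function is Lipschitz in $\gamma$.

From any state, the length of a round is stochastically dominated by a sum of $N+1$ independent unit exponentials. By the Cauchy–Schwarz inequality, the excluded events contribute $O(N\sqrt\varepsilon)$ to both expectations in the inversion formula. This proves the first assertion.

For the second, integrate over $0\le\gamma\le N^2$. By (1), $\Delta_n$ is dominated by a sum of $N+2$ independent unit exponentials, so the remaining integral is at most $2^{N+3}e^{-N^2/2}$. ∎

*Proof of Theorem 1.* Lemma 3 gives
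$$E[\Delta]=1+\bar f+o(N^{-5}),\qquad\Theta(1)=(1+\bar f)/e+o(N^{-5}).$$
The rates and $f^*$ are computable from $\Phi$ in polynomial time. By (4), an approximation of either metric within $N^{-5}$ decides $\Phi$. Also $E[\Delta]\le3$, and $\Phi$ is true exactly when $E[\Delta]\le1+f^*-1/(4N^4)$. ∎

### 4.2 Size of Exact Models for the FSFS and ESFS Policies

The next result applies to both policies and does not require widely separated rates.

**Theorem 2.** *Let $N\ge2$, and let the policy be FSFS or ESFS. Suppose that $E[e^{-s\Delta_1}]=u/v$ for all $s>0$ and all rate vectors in a nonempty open subset of $(0,\infty)^{2N}$, where $u$ and $v$ are polynomials in $s$ and the rates. Then $v$ has degree at least $2^{N-1}$ in $\mu_N$.*

*Proof.* By (1), the transform is rational in $s$ and the rates, so the assumed identity holds between rational functions.

Let $I$ be the stationary probability that the server is idle. A new packet can be delivered after only two events if the server is idle at time 0. Otherwise at least three events are needed. Hence
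$$\lim_{s\to\infty}s^2E[e^{-s\Delta_1}]=\lambda_1\mu_1I.$$
Comparing leading coefficients in $s$, it suffices to prove the degree bound for the reduced denominator $w$ of $I$. Since $I$ is bounded, $w_0=w|_{\lambda_N=0}$ is not the zero polynomial. Every pole in $\mu_N$ of $\partial I/\partial\lambda_N$ at $\lambda_N=0$ is a root of $w_0$. We exhibit $2^{N-1}$ such poles.

The chain with $\lambda_N=0$ has one recurrent class. Let $\pi_0$ be its stationary law and $I_0$ its idle probability, and set
$$h(y)=\int_0^\infty\big(\Pr\{\text{idle at time }t\mid Y(0)=y\}-I_0\big)\,dt.$$
Let $y^+$ be the state produced from $y$ by a source-$N$ arrival. The Poisson equation for $h$ gives
$$\frac{\partial I}{\partial\lambda_N}\Big|_{\lambda_N=0}=\sum_y\pi_0(y)\big(h(y^+)-h(y)\big).$$

The server stays busy until the added packet leaves. Neither the waiting time of that packet nor the state at the start of its service depends on $\mu_N$. Let $\psi(t)$ be the expected value of $h$ just after its departure, given that its service lasts $t$.

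During this service, the set of absent sources in $\{1,\dots,N-1\}$ only shrinks. A set $A$ is left at rate $\lambda_A=\sum_{j\in A}\lambda_j$, and these rates strictly decrease along every path. Thus
$$\psi(t)=\sum_{A\subseteq\{1,\dots,N-1\}}C_Ae^{-\lambda_At},$$
where each $C_A$ is a rational function of the rates of sources $1,\dots,N-1$, finite at all positive rates. It follows that
$$\frac{\partial I}{\partial\lambda_N}\Big|_{\lambda_N=0}=C-\frac{I_0}{\mu_N}+\sum_{A\ne\emptyset}\frac{C_A\,\mu_N}{\mu_N+\lambda_A},\tag{5}$$
with $C$ independent of $\mu_N$.

We show that no $C_A$ in (5) vanishes identically. Put $a=|A|$. Give the sources in $A$ arrival rate 1 and a common service rate $\mu$. Give the remaining sources below $N$ arrival rate $N$, and let their service rates tend to infinity. Then $A$ is the only subset whose total arrival rate is $a$.

The time spent serving the remaining sources in any bounded interval tends to zero. Under either policy, the number of packets from $A$ in the system therefore becomes a birth–death chain. Its death rate is $\mu$, and its birth rate is $a$ in state 0 and $a-l+1$ in state $l\ge1$. Let $I_\infty>0$ be its idle probability, and let $b_l$ be its mean passage time from $l$ to $l-1$.

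We may pass to the limit in the integral defining $h$. Indeed, from any state the system can, within one time unit, drain, serve sources $1,\dots,N-1$ singly in this order, and remain idle. This leads to one fixed state, with probability bounded away from zero as the service rates grow. The integrands therefore decay exponentially, uniformly in the limit.

In a state with $l$ packets from $A$ and none from source $N$, the limit of $h$ is thus
$$h_l=h_0-I_\infty(b_1+\dots+b_l).$$
A term $e^{-at}$ arises in $\psi$ only if no source of $A$ is waiting when the added packet enters service. This event has probability at least $I_0$, which tends to $I_\infty$. On this event, the number waiting after time $t$ is binomial with parameters $a$ and $1-e^{-t}$. Every limit point of $C_A$ is therefore a positive multiple of
$$\sum_{l=0}^a(-1)^l\binom al h_l=I_\infty\sum_{l=1}^a(-1)^{l-1}\binom{a-1}{l-1}b_l.$$
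Since $\mu b_l=1+(a-l+1)b_{l+1}$ for $l\le a$, we have $b_{l+1}\le\mu b_l$. For $\mu=2^{-a}$ the first term dominates, and the sum is positive.

For generic rates of sources $1,\dots,N-1$, all $C_A$ in (5) are therefore nonzero and all subset sums are distinct. Then (5) has $2^{N-1}$ distinct poles in $\mu_N$, including the one at zero. ∎

**Remark.** MFQ and SHS models obtain the transform from a bounded number of linear systems, including the stationary equations, whose coefficients are affine in $s$ and the rates. By Cramer's rule, the degree of the result is at most a constant multiple of the total number of unknowns. Every exact model of this kind for FSFS or ESFS thus needs $\Omega(2^N)$ unknowns. This remains true if the model is required only for rates within one percent of each other.

### 4.3 Computational Considerations for a Common Service Rate

The policy comparisons in [3] use a common service rate. In that case FSFS can be evaluated efficiently by sampling. We count an arithmetic operation, or the generation of a uniform or exponential variable, as one operation.

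**Theorem 3.** *Under FSFS with $N\ge2$ and $\mu_n=\mu$ for all $n$, an exact sample of any $\Delta_n$ can be generated in $O(N^2)$ expected operations, uniformly in the rates. For any $\xi\in(0,1)$, a number of operations polynomial in $N$ and $1/\xi$ suffices to estimate $E[\Delta]$ within relative error $\xi$, or $\Theta(\gamma)$ within additive error $\xi$, with probability at least $3/4$.*

*Proof.* Take $n=1$, and write $\rho_j=\lambda_j/\mu$ and $\Lambda=\sum_j\lambda_j$. The identity of the source in service is now irrelevant. Substitution in the balance equations shows that the stationary law is proportional to
$$\omega(\text{idle})=\mu/\Lambda,\qquad\omega(\text{busy};\,s_1,\dots,s_l)=\rho_{s_1}\cdots\rho_{s_l}.$$
Lists of length $l$ have total weight $l!\,e_l(\rho_1,\dots,\rho_N)$, where $e_l$ is the elementary symmetric polynomial. The usual recursion for $e_l$ lets us sample the length and the set of waiting sources in $O(N^2)$ operations. Their order is uniform.

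Draw a stationary state and an independent exponential time $X$ of rate $\lambda_1$. By (1), we need the state reached after running the chain for time $X$ without source-1 arrivals. That state determines the number of services, at most $N+1$, until the required delivery. Adding their durations to $X$ gives the sample.

The run is long when $\lambda_1$ is small, but it can then usually be skipped. Put $\vartheta=1-\lambda_1/\Lambda$. Consider the measure that equals $\omega$ at the idle state, equals $\vartheta\omega$ on lists not containing source 1, and vanishes elsewhere. It is proportional to the stationary law of the system without source 1, so the run leaves it invariant.

We may therefore keep the drawn state whenever it is idle, and with probability $\vartheta$ when it is busy with a list not containing source 1. In all other cases we simulate the run. By Little's law, the probability of simulating is at most
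$$\Pr\{\text{source 1 waits}\}+\frac{\lambda_1}\Lambda\Pr\{\text{busy}\}\le(N+1)\rho_1.$$
A simulated run has at most $1/\rho_1$ expected service completions, and its joins exceed its completions by at most $N+1$. The expected number of simulated transitions is therefore at most $3(N+1)$. Each costs $O(N)$ operations.

Finally, (1) gives $E[\Delta_1]\ge1/\lambda_1+1/\mu$ and $E[\Delta_1^2]=O(N^2)\,E[\Delta_1]^2$. The estimation claims follow from Chebyshev's inequality. ∎

## 5 Conclusions

We have studied the cost of evaluating the AoI in multi-source systems with per-source buffers, Poisson arrivals and exponential service. With source-dependent rates given in binary, the average AoI of FSFS is PSPACE-complete to compare with a threshold and PSPACE-hard to approximate within $N^{-5}$. Exact MFQ and SHS models of the AoI distribution must be exponentially large under both FSFS and ESFS, on any open set of rates. With a common service rate, FSFS admits efficient exact sampling.

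The hardness proof uses exponentially separated rates and an error tolerance that shrinks with $N$. It leaves open the complexity of approximation to a fixed accuracy, of approximation with bounded ratios between service rates, and of approximation under ESFS.
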